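# Limit points of stochastic gradient algorithms with Lipschitz objectives and Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract/** The differential inclusion (DI) method locates the limit points of a stochastic gradient algorithm when the objective obeys a chain rule along curves. We ask what happens for a general Lipschitz objective when Gaussian noise is added to the gradient and the steps are, for example, $n^{-\gamma}$ with $0<\gamma\le1$. Suppose first that the noise level increases to infinity, subject to monotonicity and an upper growth condition, but as slowly as we please. Then bounded runs of the unprojected algorithm spend asymptotically all their time near Clarke critical points. This fails at every constant noise level in every dimension $r\ge2$. We construct an everywhere differentiable Lipschitz objective for which, with probability close to one, the iterates are bounded and no limit point is Clarke critical. In the same setting, a second construction makes the iterates converge, with probability close to one, to points where the gradient is approximately continuous and nonzero. The law of the limit approximates in total variation any prescribed law with no atom at the origin.

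## 1 Introduction

Consider a Robbins–Monro algorithm in $R^r$,

$$\theta_{n+1}=\theta_n+a_nh(\theta_n)+v_n. \quad (1)$$

For continuous $h$, its limit points are studied through the equation $\dot\theta=h(\theta)$ [1], [2]. For Borel $h$, Choo and Arapostathis [3] and Choo [4] use instead the inclusion

$$\dot\theta\in H(\theta)=\bigcap_{\epsilon>0}\overline{\mathrm{co}}\,h(\theta+\epsilon B); \quad (2)$$

see also [5]. Since (2) can have many solutions, one wants to know how much of its behavior a noisy algorithm can really display. We study this for

$$\theta_{n+1}=\theta_n-a_n\nabla f(\theta_n)+a_n\sigma_n\xi_{n+1}, \quad (3)$$

where $f$ is Lipschitz and the $\xi_n$ are standard Gaussian vectors. Here $H=-\partial f$, where $\partial f$ is the Clarke subdifferential. A point is called *critical* if $0\in\partial f$.

If $f$ obeys a chain rule along curves and a Sard-type condition, every limit point of a bounded run is critical [6]. The chain rule alone gives criticality in the sense of time averages [7], [8]. Without it, Daniilidis and Drusvyatskiy [9] found bounded subgradient sequences that detect no critical point, and other pathologies appear in [10]. These examples are deterministic, so one may hope that noise destroys them.

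Noise with a density does make null sets irrelevant in (2) [11], but this does not shrink $\partial f$. The stochastic examples in [12] are semialgebraic, so their limit points are critical. The methods of [13], [14] handle all Lipschitz objectives, but they are different algorithms.

We prove three results, under assumptions (A1)–(A4) stated below.

- If $\sigma_n\to\infty$, no chain rule is needed. Every limit path dissipates $f$, and bounded runs are critical in time average (Theorem 1).
- If $\sigma_n$ is constant and $r\ge2$, the iterates can, with probability close to one, rotate forever near a circle that contains no critical point (Theorem 2). The Lipschitz constant may be arbitrarily small compared with the noise.
- If $\sigma_n$ is constant and $r\ge2$, the iterates can converge to points with nonzero gradient, with an almost arbitrary limit law (Theorem 3). In particular, such limits need not lie in a Lebesgue null set.

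To our knowledge these statements are new. The objectives in Theorems 2 and 3 depend on the steps, the noise level and the initial law.

Several ideas are borrowed. Theorem 1 combines the exponential weights of Davies [15] with an estimate for Euler schemes in the spirit of [16]. The auxiliary sequence of Section 3 appears in [17]. The counterexamples use a ratchet effect, familiar in physics [18], which here is produced by the discretization itself. The use of a rotating orbit follows [9].

## 2 Increasing noise

We use the following assumptions.

(A1) $a_n>0$ is nonincreasing, and $C_a=\sup_n(1/a_{n+1}-1/a_n)<\infty$.

(A2) $\sigma_n>0$ is nondecreasing, $a_n\sigma_n^2$ is nonincreasing, and $a_n\sigma_n^2\log n\to0$.

(A3) The $\xi_n$ are independent standard Gaussian vectors. They are independent of $\theta_0$, which has a density.

Put $t_n=\sum_{i<n}a_i$. By (A1), $a_n\ge c/(n+1)$ and

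$$a_n/a_j\le e^{C_a(t_j-t_n)}\qquad(j\ge n). \quad (4)$$

Let $\theta^0(\cdot)$ be the linear interpolation of the points $(t_n,\theta_n)$. A *limit path* is a locally uniform limit of shifts $\theta^0(t_n+\cdot)$ along a subsequence.

By (A2) and the Gaussian maximal inequality, $v_n=a_n\sigma_n\xi_{n+1}$ satisfies the Kushner–Clark condition a.s.: its partial sums over time windows of fixed length tend to zero uniformly. Hence limit paths are Lipschitz. On a bounded run the shifts are precompact, and every limit path solves $\dot\theta\in-\partial f(\theta)$ [4, Theorem 1], [5].

Each $\theta_n$ has a density, so the values of $h=-\nabla f$ on a null set do not matter. We also use the following consequence of maximal coupling of Gaussian laws.

(C) Two algorithms with drifts $h,\tilde h$ can be coupled so that, if they agree up to time $n$, they separate at the next step with conditional probability at most $|h-\tilde h|(\theta_n)/\sigma_n$. In particular, the law of finitely many iterates is continuous in total variation under bounded convergence in measure of the drift.

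The first lemma compares a block of Euler steps with a diffusion. Girsanov's formula alone gives an error of order $\alpha^2$. We need an arbitrarily small multiple of $\alpha^2$.

**Lemma 1:** Given $r$ and $L,\delta>0$, there are an integer $N$ and $\eta>0$ with the following property. Let $b:R^r\to R^r$ be Borel with $|b|\le L$. Let $0=s_0<\dots<s_N=1$ have mesh at most $2/N$, and let $1\le c_j\le1+\eta$ and $0<\alpha\le\eta$. Let $W$ be a Brownian motion and let $P$ be the law of $X_N$, where

$$X_0=x,\qquad X_{j+1}=X_j+\alpha c_jb(X_j)(s_{j+1}-s_j)+W_{s_{j+1}}-W_{s_j}.$$

Let $Q$ be the law at time 1 of the diffusion $dX=\alpha b(X)ds+dW$ started at $x$. Then

$$\int(dP/dQ)^2dQ\le1+\delta\alpha^2.$$

*Proof:* Let $B$ be a Brownian motion started at $x$, and let $[s]$ be the last grid point before $s$. By Girsanov's formula, $P$ and $Q$ have densities $p=E[Z|B_1]$ and $q=E[Z'|B_1]$ with respect to the law of $B_1$. Here $Z,Z'$ are the stochastic exponentials of $\alpha I,\alpha I'$, where

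$$I=\sum_jc_jb(B_{s_j})\cdot(B_{s_{j+1}}-B_{s_j}),\qquad I'=\int_0^1b(B_s)\cdot dB_s.$$

In $L^4$ we have $Z=1+\alpha I+O(\alpha^2)$, $Z'=1+\alpha I'+O(\alpha^2)$ and $1/q=O(1)$, with constants depending only on $L$. Therefore

$$\int(dP/dQ)^2dQ-1=E\frac{(p-q)^2}{q}=\alpha^2\|E[I-I'|B_1]\|_2^2+O(\alpha^3).$$

Replacing every $c_j$ by 1 changes $I$ by at most $L\eta$ in $L^2$. So it suffices to make the last norm small when $c_j=1$.

Let $\|u(B_1)\|_2=1$ and write $u(B_1)=Eu(B_1)+\int_0^1M_s\cdot dB_s$. The process $M$ is the gradient of the heat extension of $u$, evaluated along $B$. It is a martingale on $[0,1)$ with $\int_0^1\|M_s\|_2^2ds\le1$, so $\|M_s\|_2^2\le1/(1-s)$. Moreover,

$$E[u(B_1)(I'-I)]=\int_0^1E[(b(B_s)-b(B_{[s]}))\cdot M_s]\,ds.$$

Fix a small $d>0$. The times outside $[d,1-d]$ contribute at most $4L\sqrt d$. On the remaining times, replace $M_s$ by $M_{s-d^2}$. This costs at most $2L\sqrt d$, because

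$$\int_d^{1-d}\|M_s-M_{s-d^2}\|_2^2ds\le d^2\|M_{1-d}\|_2^2\le d.$$

Conditionally on the path up to time $s-d^2$, the laws of $B_s$ and $B_{[s]}$ approach each other in total variation as $N\to\infty$, uniformly in $s$. Thus the remaining term tends to zero, uniformly in $b$ and $u$. Choose $d$, then $N$, then $\eta$. Q.E.D.

**Theorem 1:** For every $\epsilon,L>0$ there is $\sigma_*=\sigma_*(\epsilon,L,r)$ with the following property. Let $f$ be $L$-Lipschitz, assume (A1)–(A3), and let $\lim\sigma_n>\sigma_*$. Then a.s. every limit path of (3) satisfies

$$\frac d{dt}f(\theta(t))\le-\frac12|\dot\theta(t)|^2+\epsilon\quad\text{for a.e. }t. \quad (5)$$

If $\sigma_n\to\infty$, then (5) holds with $\epsilon=0$. In that case, a.s. on the event that $\{\theta_n\}$ is bounded,

$$\frac1{t_n}\sum_{k<n}a_k\,1\{\mathrm{dist}(\theta_k,\mathcal C)>\delta\}\to0\quad\text{for every }\delta>0, \quad (6)$$

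where $\mathcal C$ is the set of critical points.

*Proof:* Take $N,\eta$ from Lemma 1 with $\delta=\epsilon/2$, and put $\sigma_*=\sqrt N/\eta$. Fix $z\in R^r$, an open ball $B$, and $T>0$ with $e^{C_aT}\le\min(1+\eta,\sqrt2)$. Let $n'$ be the largest index in $n+N\mathbb Z$ with $t_{n'}-t_n\le T$. Define $E_n$ as the event that $\theta_n,\theta_{n'}\in B$ and

$$f(\theta_{n'})-f(\theta_n)+z\cdot(\theta_{n'}-\theta_n)>(|z|^2/2+\epsilon)T.$$

Write $\beta_j=1/(a_j\sigma_j^2)$ and $\beta=\beta_n$. We claim that, for large $n$,

$$P(E_n)\le Cn^{r/2}e^{-\epsilon\beta T/4}. \quad (7)$$

The density of $\theta_n$ is at most $Cn^r$, and we use nothing else about the past. The constants will depend on $f$ only through $L$. By mollification and (C), we may therefore assume that $f$ is smooth and that all its derivatives of positive order are bounded.

Consider the diffusion $dX=-\beta\nabla f(X)du+dW$, with $X_0$ distributed as $\theta_n$. Let $Q_u$ be its semigroup. We run it up to the time $U=\sum_{n\le j<n'}a_j^2\sigma_j^2$, which satisfies $\beta U\le T$.

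Put $\psi(x)=\beta(f(x)+z\cdot x)$. The semigroup $e^{-\psi}Q_ue^\psi$ has generator

$$\mathcal L=\tfrac12\Delta+\beta z\cdot\nabla+\tfrac12\beta\Delta f+\tfrac12\beta^2(|z|^2-|\nabla f|^2).$$

Integration by parts gives

$$\int v\,\mathcal Lv=-\tfrac12\int|\nabla v+\beta v\nabla f|^2+\tfrac12\beta^2|z|^2\int v^2.$$

So $e^{-\psi}Q_Ue^\psi$ has norm at most $e^{\beta|z|^2T/2}$ on $L^2(dx)$. It follows that

$$E[e^{\psi(X_U)-\psi(X_0)};\ X_0,X_U\in B]\le Cn^re^{\beta|z|^2T/2}.$$

By Markov's inequality, the analogue of $E_n$ for the diffusion has probability at most $Cn^re^{-\epsilon\beta T}$.

Now split the steps from $n$ to $n'$ into blocks of $N$ steps. Rescale a block of total noise variance $V$ to variance 1. By (A2) and (4), Lemma 1 applies with $c_j=\beta_j/\beta$ and $\alpha=\beta\sqrt V\le\sqrt N/\sigma_n$.

Observe both processes only at the ends of blocks. The likelihood ratio of the algorithm with respect to the diffusion then has second moment at most

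$$\prod(1+\epsilon\beta^2V/2)\le e^{\epsilon\beta T/2}.$$

The Cauchy–Schwarz inequality proves (7).

Since $\beta_n/\log n\to\infty$, only finitely many $E_n$ occur. Apply this to all small rational $T$, all rational $z$, and all balls of integer radius about 0. Passing to a limit path and letting $T\to0$ gives

$$(f\circ\theta)'+z\cdot\dot\theta\le|z|^2/2+\epsilon\quad\text{a.e.}$$

Letting $z\to\dot\theta(t)$ proves (5). If $\sigma_n\to\infty$, let $\epsilon\to0$.

Finally, consider a run that stays in a closed ball. On the part of this ball at distance at least $\delta/2$ from $\mathcal C$, the subgradients are bounded away from zero. By (5) with $\epsilon=0$, every limit path spends a total time at most $C'$ there, for one constant $C'$. By precompactness of the shifts, the part of the sum in (6) belonging to any sufficiently late time window of length $T$ is at most $C'+1$. Since $T$ is arbitrary, (6) follows. Q.E.D.

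## 3 Estimates for constant noise

From now on we assume (A1), (A3) and

(A4) $\sigma_n=\sigma>0$ for all $n$, and $a_n=O(n^{-\gamma})$ for some $\gamma>0$.

This implies (A2). Fix $L>0$ and put

$$A(\tau)=\lambda\exp(-2\pi^2\tau^2\sigma^2/\lambda^2),\qquad\kappa=A(1.01).$$

Choose $\lambda\le\min(L/3,\sigma)$ so small that

$$\kappa\le\lambda/(200\sqrt r),\qquad A(1.005)\ge10\kappa. \quad (8)$$

In Lemmas 2 and 3 the drift $h$ is bounded by $2\lambda$, and the constants are uniform over such drifts.

Let $m_n=\theta_n+a_nh(\theta_n)$, so that $\theta_{n+1}=m_n+a_n\sigma\xi_{n+1}$. With $\mathcal F_n$ denoting the past up to time $n$,

$$E[m_{n+1}-m_n|\mathcal F_n]=a_{n+1}D_n,\qquad D_n=E[h(m_n+a_n\sigma\xi_{n+1})|\mathcal F_n].$$

Choose $C_1\ge2\lambda$ with $4\lambda P(\sigma|\xi_1|>C_1)\le\kappa/16$. Let $B_n$ be the closed ball of radius $C_1a_n$ about $m_n$. It contains $\theta_n$, and $D_n$ lies within $\kappa/16$ of $\overline{\mathrm{co}}\,h(B_n)$.

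By integration by parts, a bounded summand $\psi$ of the objective contributes to $D_n$ a vector of norm at most

$$C\|\psi\|_\infty/a_n. \quad (9)$$

A *coordinate* $x$ will mean a Cartesian coordinate, or the function $|\theta|$ outside a fixed neighborhood of 0. We say that $x$ is *pushed up* at time $n$ if $\nabla x(m_n)\cdot D_n\ge\kappa/8$, and we define *pushed down* symmetrically. Put $\delta_n=a_n^{2/3}$.

**Lemma 2:** Start the algorithm at time $N$. There is an event $\Omega_N$, whose probability tends to 1 uniformly in the drift and the starting law, on which the following hold for all $j>i\ge N$.

(i) $|m_{i+1}-m_i|\le\delta_i$ and $C_1a_i\le\delta_i$.

(ii) If $x$ is pushed up at all times $i\le n<j$, then

$$x(m_j)-x(m_i)\ge\frac\kappa{16}(t_{j+1}-t_{i+1})-\delta_i.$$

The symmetric statement holds if $x$ is pushed down.

*Proof:* The martingale differences

$$Z_{n+1}=\nabla x(m_n)\cdot(m_{n+1}-m_n-a_{n+1}D_n)$$

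satisfy $E[e^{uZ_{n+1}}|\mathcal F_n]\le e^{Cu^2a_n^2}$. Use the exponential supermartingale with $u=\pm c/a_i$, for small $c$. Outside an event of probability $2\exp(-ca_i^{-1/3})$, it gives

$$\Big|\sum_{n=i}^{j-1}Z_{n+1}\Big|\le\delta_i+\frac\kappa{32}(t_{j+1}-t_{i+1})\quad\text{for all }j>i.$$

These probabilities are summable by (A4), and so are the probabilities that (i) fails. For $x=|\theta|$, the Taylor remainder in one step is $O(\delta_n^2)=o(a_{n+1})$. Q.E.D.

We use two consequences on $\Omega_N$.

- From time $i$ on, an interval longer than $3\delta_i$ cannot be crossed against a push that acts throughout it.
- Suppose that $x$ is pushed toward 0 whenever $|x(m_n)|>\delta_n$. Then $|x(m_n)|\le|x(m_i)|+3\delta_i$ for $n\ge i$. Moreover, $x(m_n)\to0$ at a deterministic rate, given a bound on $|x(m_i)|$.

We now introduce the ratchet. Let $g$ have period 1 and satisfy, for $-1/2\le z<1/2$,

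$$g(z)=\begin{cases}1-z,&|z|<1/4,\\-1-z,&\text{otherwise.}\end{cases}$$

Then $|g|\le3/2$, the mean of $g$ is zero, and $z+g(z)$ is always an integer. The primitive $\Gamma(z)=\int_0^zg$ is periodic, vanishes at the integers, and satisfies $|\Gamma|\le1$.

A gradient step of the right length on $-\Gamma$ thus lands on an integer, and there the Gaussian average of $g$ is positive. The next lemma makes this precise.

**Lemma 3:** There is $\eta_1>0$ with the following property. Suppose that on $B_n$

$$h=\lambda g(\Theta)\nu+b,\qquad|b|\le\lambda/40,\qquad|\Theta(\theta)-\Theta(m_n)-\nu\cdot(\theta-m_n)/p|\le\eta_1,$$

where $\nu$ is a constant unit vector and $p>0$. Put $\tau=a_n\lambda/p$ and suppose $\tau\ge1$. Then $D_n$ lies within $\kappa/8$ of $\beta\nu+\overline{\mathrm{co}}\,b(B_n)$, where

$$|\beta|\le2\kappa\ \text{ if }\tau\ge1.01,\qquad\beta\ge0\ \text{ if }\tau\le1.01,\qquad\beta\ge10\kappa\ \text{ if }\tau\le1.005.$$

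*Proof:* Let $\zeta$ be standard normal and put $G_u(z)=Eg(z+u\zeta)$. By the Fourier series of $g$,

$$\Big|G_u(z)-e^{-2\pi^2u^2}\,\frac{4\cos2\pi z-\sin2\pi z}{\pi}\Big|\le3\sum_{k\ge2}e^{-2\pi^2k^2u^2}.$$

So for $u\ge1$ we have $|G_u|\le2e^{-2\pi^2u^2}$ everywhere, and $G_u(z)\ge e^{-2\pi^2u^2}$ when $\mathrm{dist}(z,\mathbb Z)\le1/16$.

Take $u=\tau\sigma/\lambda\ge1$ and $\beta=\lambda G_u(\Theta(m_n))$. The complement of $B_n$ causes an error of at most $\kappa/16$. Replacing $\Theta$ by its affine approximation causes an error $O(\eta_1)$. This is because $g$ is piecewise Lipschitz and the density of $u\zeta$ modulo 1 is uniformly bounded. This proves the formula for $D_n$, and $|\beta|\le2A(\tau)$.

Now let $\tau\le1.01$. Since $\theta_n\in B_n$, the number $\Theta(m_n)$ is within $\eta_1$ of

$$\Theta(\theta_n)+\tau g(\Theta(\theta_n))+\tau\,\nu\cdot b(\theta_n)/\lambda.$$

Its distance from $\mathbb Z$ is at most $0.015+1.01/40+\eta_1\le1/16$. Hence $\beta\ge A(\tau)$, and (8) finishes the proof. Q.E.D.

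Lemma 3 gives no information within $O(p)$ of a place where two periodic pieces meet. The next lemma shows that a few such places do not stop the iterates.

**Lemma 4:** Let $Y_n\ge0$ be adapted and let $S$ be a stopping time. Suppose that on $\{n<S\}$:

(i) $Y_n\le M$ and $Y_{n+1}\ge Y_n+\Delta_{n+1}$;

(ii) $|\Delta_{n+1}-u_n\zeta_{n+1}|\le C$, where $u_n\in[1,C]$ is deterministic and $\zeta_{n+1}$ is standard normal and independent of $\mathcal F_n$;

(iii) $E[\Delta_{n+1}|\mathcal F_n]\ge c>0$, unless $Y_n$ is within $C$ of one of three given points.

Then $P(S>n)\le C'/n$ for $n\ge C'M$, where $C'$ depends only on $c$ and $C$.

*Proof:* Let the points be $d_1\le d_2\le d_3$, and put

$$\Phi(y)=y+\sum_iM_i(y-d_i-C)^+$$

with positive weights $M_i$. The function $\Phi$ is convex and $\Phi'\ge1$. Away from the three points, Jensen's inequality shows that $\Phi(Y_n+\Delta_{n+1})-\Phi(Y_n)$ has conditional mean at least $c$.

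Otherwise, take the least $i$ with $Y_n\le d_i+C$. Then $|Y_n-d_i|\le C$. In conditional mean, the $i$th term gains at least $M_iE(\zeta-3C)^+$. Later terms cannot decrease, and the linear and earlier terms lose at most $C(1+\sum_{j<i}M_j)$. Choosing $M_1,M_2,M_3$ successively makes the mean gain at least $c$ in all cases.

Thus, on $\{S>n\}$, the difference $\Phi(Y_n)-\Phi(Y_0)$ is at least $cn$ plus a martingale of variance $O(n)$. It is also $O(M)$. Chebyshev's inequality applies. Q.E.D.

The last lemma lets us smooth an objective after it has been constructed.

**Lemma 5:** Let $f=F+\psi$, where $F$ is smooth and both terms are Lipschitz. Let $K$ be compact, put $d(\theta)=\min(1,\mathrm{dist}(\theta,K))$, and let $\eta>0$. There is a Lipschitz function $\tilde\psi$, smooth outside $K$, such that:

(i) $|\tilde\psi-\psi|\le\eta d^2$;

(ii) for $\theta\notin K$, $\nabla\tilde\psi(\theta)$ lies within $\eta$ of the closed convex hull of the gradients of $\psi$ at distance at most $\eta$ from $\theta$;

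(iii) the part of $\mathrm{supp}\,\tilde\psi\setminus\mathrm{supp}\,\psi$ in $\{0<d\le\delta\}$ has measure at most $\eta\delta^{r+1}$ for every $\delta\le1$;

(iv) the algorithms for $f$ and $F+\tilde\psi$ can be coupled so that, with probability at least $1-\eta$, they coincide forever if the first one approaches $K$.

*Proof:* Take a locally finite smooth partition of unity $\{\chi_j\}_{j\ge1}$ on $R^r\setminus K$ with compact supports. Put $\tilde\psi=\sum\chi_j(\psi*\phi_j)$ outside $K$ and $\tilde\psi=\psi$ on $K$, where the $\phi_j$ are mollifiers. Then

$$\nabla\tilde\psi=\sum\chi_j(\nabla\psi*\phi_j)+\sum(\psi*\phi_j-\psi)\nabla\chi_j.$$

Properties (i)–(iii) hold if the radii of the mollifiers are small enough. Also $|\nabla\tilde\psi-\nabla\psi|\le\sum e_j$ a.e. Here $e_j$ is supported in $\mathrm{supp}\,\chi_j$, and it tends boundedly a.e. to zero with the $j$th radius.

A run approaching $K$ visits $\mathrm{supp}\,\chi_j$ finitely often. Choose $n_j$ so that the probability of approaching $K$ and making such a visit after time $n_j$ is at most $\eta2^{-j-1}$. Then reduce the radii until

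$$\sum_j\sum_{n\le n_j}Ee_j(\theta_n)/\sigma\le\eta/2.$$

Now (iv) follows from (C). Q.E.D.

## 4 A run with no critical limit point

**Theorem 2:** Let $r\ge2$ and $L,\epsilon>0$, and assume (A1), (A3) and (A4). There are a circle $K$ and an everywhere differentiable $L$-Lipschitz function $f$, smooth outside $K$, such that no point of $K$ is critical and the following holds with probability at least $1-\epsilon$. The sequence (3) is bounded, its set of limit points is $K$, and $f(\theta_n)$ does not converge.

*Proof:* We first take $r=2$ and use polar coordinates $(R,\varphi)$ with unit vectors $e_R,e_\varphi$. The circle is $K=\{R=\rho\}$. We choose $\rho$ small, and afterwards a parameter $p$ small.

*The objective.* Put

$$R_0=0,\qquad R_j=\rho(1-10^{-4}/j)\quad(j\ge1),\qquad p_j=p\cdot1.001^{-j}.$$

Call $\{R_j\le R\le R_{j+1}\}$ layer $j$. On each layer define a phase $\Theta_j$ and a local period $P_j=1/|\nabla\Theta_j|$ by

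$$\Theta_0=R/p,\qquad P_0=p,$$

$$\Theta_j=\frac{k_j}{2\pi}(\log R+\varphi),\qquad P_j=\frac{\sqrt2\pi R}{k_j},\qquad k_j=\Big\lceil\frac{\sqrt2\pi\rho}{p_j}\Big\rceil\quad(j\ge1).$$

Since $k_j$ is an integer, $\Gamma(\Theta_j)$ is single valued. For small $p$ we have $1-2\cdot10^{-4}\le P_j/p_j\le1$ on layer $j$. The direction $\nu$ of $\nabla\Theta_j$ is $e_R$ for $j=0$ and $(e_R+e_\varphi)/\sqrt2$ for $j\ge1$.

Let $\chi_j(R)$ vanish outside layer $j$. Inside the layer it equals 1, except within distance $2\lambda p_j/\kappa$ of a boundary circle, where it falls linearly to zero. Define

$$f=4\kappa R+\frac\kappa2R\cos\varphi-\lambda\sum_{j\ge0}\chi_jP_j\Gamma(\Theta_j). \quad (10)$$

On layer $j$ we have, a.e.,

$$h=-\nabla f=\lambda\chi_jg(\Theta_j)\nu-4\kappa e_R+b'. \quad (11)$$

Here $|b'|\le\kappa+O(p/\rho)$, and $|b'|\le\kappa/2+O(p/\rho)$ where $\chi_j=1$. In particular, $|h|\le2\lambda$.

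*No point of $K$ is critical.* The vector $e=(e_R-e_\varphi)/\sqrt2$ is orthogonal to $\nu$ in all layers $j\ge1$. So a.e. near $K$, on both sides of it,

$$\nabla f\cdot e\ge2\sqrt2\,\kappa-\kappa-O(p/\rho)\ge\kappa. \quad (12)$$

The same inequality holds for all Clarke subgradients at points of $K$. Also, the sum in (10) is $o(\mathrm{dist}(\cdot,K))$, so $f$ is differentiable on $K$.

*The radial push.* Let $n_j$ be the first $n$ with $a_n\lambda\le1.003\,p_j$, and call $[n_j,n_{j+1})$ epoch $j$. By (A1) it contains at least $c/p_j$ steps.

During epoch $j$, the ratio $\tau=a_n\lambda/P_i$ belongs to $[1,1.005]$ for $i=j,j+1$, and to $[1.01,1.02]$ for $i=j+10$. Lemma 3 applies in these three layers, except within $O(p_j)$ of their boundaries and of the origin. Indeed, on $B_n$ both the variation of $\nu$ and the error in linearizing the phase are $O(p_j/R)$.

By (11), with those exceptions, $R$ is pushed up in layers $j$ and $j+1$, because $10\kappa/\sqrt2>7\kappa$. It is pushed down in layer $j+10$, where $|\beta|\le2\kappa$. If $p$ is small, then for every $j$ both $p_j$ and $\delta_{n_j}=O(p_j^{2/3})$ are negligible compared with the widths of these layers.

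*The initial period.* Choose $N$ so that $P(\Omega_N)\ge1-\epsilon/8$ and $\delta_N$ is negligible compared with the width of layer 10. Choose a bound for $|m_N|$ that holds with probability at least $1-\epsilon/8$, uniformly in $p$.

By (9) there is a constant $M_0$ such that the sum in (10) contributes at most $\kappa$ to $|D_n|$ whenever $a_n\ge M_0p$. During that time $R$ is pushed down throughout $\{R\ge\rho/4\}$. So for small $p$, the sequence $m_n$ enters $\{R\le\rho/2\}$ before that time ends.

Up to time $n_0$, the coordinate $R$ is pushed down in the middle half of layer 10. This follows from (9) when $a_n\ge M_0p$, and from Lemma 3 otherwise. Hence $|m_{n_0}|$ is below the middle radius of layer 10.

*The induction.* We show that for every $j\ge1$, the radius $|m_{n_j}|$ lies between the middle radii of layers $j$ and $j+10$. Suppose this holds for $j$. For $j=0$ only the upper bound is needed.

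On $\Omega_N$, the radius cannot cross the outer half of layer $j+10$ during epoch $j$. For $j\ge1$, it cannot fall to the first-quarter radius of layer $j$.

Stop when the radius is at least the three-quarter radius of layer $j+1$, or, for $j\ge1$, at most the first-quarter radius of layer $j$. Apply Lemma 4 during epoch $j$ with

$$Y_n=|m_n|/p_j,\qquad\Delta_{n+1}=e_R(m_n)\cdot(m_{n+1}-m_n)/p_j,\qquad M=\rho/p_j.$$

Hypothesis (i) follows from convexity of the norm. The exceptional points are $0$ and $R_{j+1}/p_j$. The constants do not depend on $j$, $p$ or $\rho$. So if $\rho$ was chosen small, the stopping occurs during the epoch, except with probability $O(p_j)$.

On $\Omega_N$ the stopping must occur at the upper level. Afterwards the radius cannot return to the middle of layer $j+1$ during the epoch. This completes the induction step.

The exceptional probabilities sum to $O(p)$. Consequently, for small $p$, we have $|\theta_n|\to\rho$ with probability at least $1-\epsilon/2$.

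*Conclusion.* If $r>2$, add to (10) the term $\kappa\sqrt{1+x^2}$ for each remaining coordinate $x$. Each such coordinate performs its own scalar algorithm. It tends to zero by the Kushner–Clark condition, since its drift points toward zero and is bounded away from zero outside every neighborhood of zero.

Apply Lemma 5 with $F=0$ and small $\eta$. The new objective is $L$-Lipschitz, smooth outside $K$, and differentiable on $K$. Its Clarke subgradients on $K$ satisfy (12) with $\kappa/2$ on the right. Its iterates approach $K$ with probability at least $1-\epsilon$.

On that event every limit path lies in $K$ and satisfies $\dot\theta\cdot e\le-\kappa/2$. It therefore rotates at a speed bounded away from zero, so every point of $K$ is a limit point. Since $f$ is not constant on $K$, the values $f(\theta_n)$ do not converge. Q.E.D.

Thus both (5) with $\epsilon=0$ and (6) fail at every constant noise level.

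## 5 Prescribed limit laws

If $h$ is continuous, a convergent run of (1) under the Kushner–Clark condition ends at a zero of $h$. Call $h$ *approximately continuous* at a point if it is continuous there along a set of Lebesgue density one. We show that this is not enough, even for gradients and even after discarding a null set of limits.

**Theorem 3:** Let $r\ge2$ and $L>0$, and assume (A1), (A3) and (A4). Put $F(\theta)=\frac\kappa2\sqrt{1+|\theta|^2}$, with $\kappa$ as in Section 3. Let $\epsilon>0$ and let $\mu$ be a Borel probability measure on $R^r$ with $\mu(\{0\})=0$. There are a compact set $K\not\ni0$ and an $L$-Lipschitz function $f$ such that:

(i) $f$ is differentiable everywhere and smooth outside $K$, the gradient $\nabla f$ is approximately continuous everywhere, and $\nabla f=\nabla F\ne0$ on $K$;

(ii) $|f-F|\le\epsilon$, and $f=F$ outside a set of measure at most $\epsilon$;

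(iii) for every Borel set $B$,

$$P(\theta_n\text{ converges to a point of }B\cap K)\ge\mu(B)-\epsilon.$$

*Proof:* It suffices to obtain these bounds with a fixed multiple of $\epsilon$. We lead the iterates along a random branch of a tree.

*Step 1: the tree.* The noise is rotation invariant, so we may choose axes whose coordinate hyperplanes are $\mu$-null. Choose a cube $[-l,l]^r$ of mass greater than $1-\epsilon$ all of whose dyadic hyperplanes are $\mu$-null. Take a compact subset $K$ of the cube that avoids these hyperplanes and has $\mu(K)>1-\epsilon$. We may assume that $K$ is the support of $\mu|_K$.

Bisect the cube repeatedly, using the coordinates in cyclic order, and keep the boxes that meet $K$. Join the center of each box to the centers of its retained halves. This gives a tree rooted at 0.

The edges leaving a center lie in the interior of its box. Since $r\ge2$, they also lie in the hyperplane that will bisect the two halves. It follows that distinct edges meet only at common endpoints. The edges accumulate only on $K$, and none meets $K$. So each edge has positive distance from $K$ and from the union of the edges disjoint from it.

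Insert extra vertices so that all edges have length at most a small constant $\ell_0$, fixed in Step 3. Every vertex $P$ has one or two children, and its outgoing edges form a segment $e_P$ parallel to an axis. Every infinite branch converges to a point of $K$. The measure $\mu(\cdot\,|K)$ induces a law on branches. Let $\pi(P)>0$ be the probability that the branch passes through $P$.

*Step 2: the objective.* Write $|\cdot|_1$ and $\mathrm{dist}_1$ for the $\ell^1$ norm and distance. We construct $f_k=F+V_k+W_k$, starting with

$$V_0=\min\{0,4\kappa(|\theta|_1-\rho_0)\},\qquad W_0=0.$$

Given a width $w=w_k$, put $\rho_{k+1}=2w$. Let $V_{k+1}$ be the minimum of $V_k$ and the functions

$$4\kappa(\mathrm{dist}_1(\theta,e_P)-w),\qquad4\kappa(|\theta-P'|_1-2w),$$

where $P$ ranges over generation $k$ and $P'$ over generation $k+1$.

We require $100w_k$ to be smaller than each of the following:

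- $\rho_k$;
- the lengths of the edges starting in generations up to $k+1$;
- the distances from each such edge to $K$ and to the edges disjoint from it.

We choose $\rho_0$ small in the same way.

For $P$ in generation $k$, use coordinates $(x,y)\in R\times R^{r-1}$ centered at $P$, with $e_P=[-\ell_-,\ell_+]\times\{0\}$. The children are $P_\pm$. If there is only one, it is $P_+$, and $\ell_-=0$.

Take a period $p\ll w$ and a point $s\in[-w/8,w/8]$. If there are two children, let $J_0=[-\ell_-+w/2,\ell_++w/2-w]$, that is, $e_P$ shortened by $w/2$ at each end. If there is one, let $J_0=[0,\ell_+-w/2]$ and $s=-w/8$. Round the endpoints of $J_0$ to multiples of $p$ and put $J=s+J_0$.

We obtain $W_{k+1}$ by adding to $W_k$, for each $P$, the Lipschitz function

$$-\lambda p\,\chi(y)\,\Gamma(|x-s|/p)\,1_J(x). \quad (13)$$

Here $\chi$ is a cutoff equal to 1 for $|y|_1\le w/2$ and to 0 for $|y|_1\ge w$.

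The support of (13) stays at distance more than $w/4=\rho_{k+1}/8$ from the children. Hence all the terms (13) have disjoint supports. For small $p$, (8) gives $|\nabla f_{k+1}|\le2\lambda$.

Write $\rho=\rho_k$. In the *core* $|\theta-P|_1\le\rho/8$ we have $W_k=0$ and $V_{k+1}=4\kappa(|\theta-P|_1-\rho)$. In the *tube* given by $|y|_1\le w/2$ and $-\ell_--w/2\le x\le\ell_++w/2$, we have $W_k=0$ and

$$V_{k+1}=4\kappa|y|_1+4\kappa\min\{|x|-\rho,\ -w,\ |x-\ell_+|-2w,\ |x+\ell_-|-2w\}. \quad (14)$$

The last entry is omitted when there is one child. The incoming edge does not affect (14), because its width is $\rho/2$ and $e_P$ either prolongs it or is perpendicular to it.

*Step 3: one move.* We claim the following. Given $\eta>0$, let $N$ be large enough, and let $w$ be any permitted width. Let $\theta_N$ have a density supported in $|\theta-P|_1\le\rho/(100r)$. Let $q_\pm\ge0$ with $q_++q_-=1$, and with $q_+=1$ if there is one child. Then for every small $p$ there is an $s$ with this property:

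> For each child $P_\pm$, with probability at least $q_\pm-\eta$, the algorithm for $f_{k+1}$ stays in the union of the core and the tube and converges to $P_\pm$.

Take $N$ with $P(\Omega_N)\ge1-\eta/4$ and $\delta_N\le\rho/(100r)$, and work on $\Omega_N$. Below, $(x,y)$ are the coordinates of $m_n$.

Fix a much larger time $N'$. By (9), for small $p$ the terms (13) contribute at most $\kappa$ to $|D_n|$ up to time $N'$. During this time, in the core, every coordinate exceeding $\delta_n$ in modulus is pushed toward zero. By Lemma 2 the iterates remain in the core. We can choose $N'$, independently of $p$ and $s$, so that $\delta_{N'}\le w/(1000r)$ and all coordinates of $m_{N'}$ are at most $w/(100r)$ in modulus.

From then on, the coordinates of $y$ are pushed toward zero in the tube, so $|y|_1$ stays below $w/4$. On $|x-\ell_+|\le w/4$ the term (13) is absent, and $x$ is pushed toward $\ell_+$. Hence, once $x\ge\ell_+-w/8$, the iterates stay in the tube and converge to $P_+$. The same holds at $P_-$. Call either event an *arrival*.

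Put $\tau_n=a_n\lambda/p$. Suppose $s=-w/8$. As long as $\tau_n\ge1$, Lemma 3 and (14) show that $x$ is pushed up on $[-w/10,-w/20]$. Indeed, there $V_{k+1}$ contributes $4\kappa$, $F$ contributes at least $-\kappa/2$, and $\beta\ge-2\kappa$. Thus $x>-w/10$ throughout this time. The symmetric statement holds for $s=w/8$.

Now consider, for any $s$, the window $1\le\tau_n\le1.005$. It contains at least $c/p$ steps. During it and before arrival, $x$ is pushed away from $s$, except within $O(p)$ of $s$ and of the endpoints of $J$. Inside $J$ this follows from $\beta\ge10\kappa$, and between $J$ and a child it follows from (14).

Apply Lemma 4 to $Y_n=|x-s|/p$ with $M=2\ell_0/p$. We stop at arrival, or when $|y|_1>w/4$, or, in the case of one child, when $x\le s$. The last two possibilities are excluded on $\Omega_N$. The constants do not depend on the vertex, $w$, $p$ or $s$. So if $\ell_0$ is small, arrival occurs by the end of the window, outside an event of probability $\eta/4+O(p)\le\eta/2$.

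This proves the claim for one child. For two children, let $q(s)$ be the probability that the iterate has positive $x$-coordinate at the end of the window. It is continuous by (C). Also $q(-w/8)\ge1-\eta/2$ and $q(w/8)\le\eta/2$. Choosing $s$ with $|q(s)-q_+|\le\eta/2$ proves the claim.

*Step 4: all moves.* The algorithm for $f_0$ converges to 0 a.s. Indeed, when $|\theta_n|\ge\delta$,

$$|\theta_{n+1}|\le|\theta_n|-c_\delta a_n+a_n\sigma\,\frac{\theta_n}{|\theta_n|}\cdot\xi_{n+1}+\frac{a_n^2(2\lambda+\sigma|\xi_{n+1}|)^2}{2\delta},$$

with $c_\delta>0$. The noise term satisfies the Kushner–Clark condition, and the last term is $o(a_n)$ a.s.

Let $\eta_k$ be $\epsilon2^{-k}/100$ times the least value of $\pi$ in generation $k+1$. We choose times $N_0<N_1<\cdots$ along with the objectives. For a vertex $P=P_k$ with ancestors $P_0,\dots,P_{k-1}$, let $E_P$ be the event that

$$|\theta_{N_j}-P_j|_1\le\frac{\rho_j}{100r}\quad(j\le k),\qquad\mathrm{dist}(\theta_n,e_{P_j})\le\rho_j\quad(N_j\le n\le N_{j+1},\ j<k).$$

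Write $\mathbb P_k$ for the law of the algorithm for $f_k$. Take $N_0$ large enough for Step 3 with $\eta=\eta_0$, and so that $\mathbb P_0(E_{P_0})\ge1-\epsilon/2$.

Suppose that $f_k$ and $N_k$ are chosen. Let $S_k$ be the closed $2w_k$-neighborhood of the segments $e_P$ of generation $k$. It supports $f_{k+1}-f_k$. Choose $w_k$ so small that

$$\mathbb P_k(\theta_n\in S_k\text{ for some }n\le N_k)\le\eta_k. \quad (15)$$

For each $P$ in generation $k$, apply Step 3 with $\eta=\eta_k$, with $q_\pm=\pi(P_\pm)/\pi(P)$, and with the law of $\theta_{N_k}$ under $\mathbb P_k(\cdot\,|E_P)$. This defines $f_{k+1}$.

By the Markov property and (15), for all large $N_{k+1}$,

$$\mathbb P_{k+1}(E_{P_\pm})\ge q_\pm\mathbb P_k(E_P)-3\eta_k.$$

Take $N_{k+1}$ large enough also for the next use of Step 3.

Let $f=\lim f_k$, and drive all the algorithms by the same noise. By (15), those for $f$ and $f_k$ agree up to time $N_k$, except with probability $\sum_{j\ge k}\eta_j\le2\eta_k$. Summing the errors, the algorithm for $f$ satisfies

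$$P(E_P)\ge(1-\epsilon)\pi(P)\quad\text{for every vertex }P.$$

The events $E_P$ are disjoint within a generation and decrease along branches. Say that the run *follows* a branch if $E_P$ occurs for all its vertices. Then the run converges to the endpoint of that branch.

Sum the last inequality over the descendants of $P$ in generation $k$, and let $k\to\infty$. The probability of following a branch through $P$ is then at least $(1-\epsilon)\pi(P)$. This inequality extends from cylinders to Borel sets of branches, which gives (iii).

*Step 5: regularity.* Let $d_k\le1$ be positive and at most half the distance from the segments of generation $k$ to $K$. When choosing $w_k$ and the periods, we may also require

$$\|f_{k+1}-f_k\|_\infty\le\epsilon2^{-k}d_k^2,\qquad\mathrm{vol}(S_k)\le\epsilon2^{-k}d_k^{r+1}.$$

We impose the corresponding bounds on $V_0$ through $\rho_0$. Then (ii) holds, and $|f-F|=O(\mathrm{dist}(\cdot,K)^2)$. Moreover, the part of $\mathrm{supp}(f-F)\setminus K$ within distance $\delta$ of $K$ has measure $O(\delta^{r+1})$.

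Apply Lemma 5 to $\psi=f-F$ with small $\eta$. These estimates and (iii) persist, and the new $f$ is $L$-Lipschitz and smooth outside $K$. The quadratic bound shows that it is differentiable on $K$ with $\nabla f=\nabla F$. The set where $\nabla f\ne\nabla F$ has density zero at every point of $K$. This proves (i). Q.E.D.

If $\mu$ has a density, then for every null set the algorithm converges, with probability at least $1-\epsilon$, to a point outside that set where the gradient is nonzero.

Finally, consider the projected algorithm studied in [4],

$$\theta_{n+1}=\pi_G(\theta_n-a_n\nabla f(\theta_n)+a_n\sigma\xi_{n+1}). \quad (16)$$

**Corollary 1:** Let $f$ be an objective given by Theorem 2 or Theorem 3. If the closed convex set $G$ contains a sufficiently large ball about 0, the conclusion of that theorem holds for (16) with $2\epsilon$ in place of $\epsilon$.

*Proof:* The favorable runs of (3) are bounded. Outside an event of probability $\epsilon$, they stay in one fixed ball, and then (3) and (16) coincide. Q.E.D.

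## 6 Conclusions

Under the stated step conditions, a Gaussian noise level that increases to infinity replaces the chain rule in the DI analysis of the unprojected gradient algorithm, at the level of limit paths and time averages. In dimension at least two, no constant level does so. A differentiable Lipschitz objective can then keep the iterates away from all critical points, or lead them to an almost arbitrary law on points with nonzero gradient. Projection onto a large convex set does not prevent this.

Theorem 1 does not assert that every limit point is critical, and it does not treat the boundary of a constraint set. Theorems 2 and 3 give probability arbitrarily close to one, and we do not claim probability one.
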